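\documentclass[12pt,oneside,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\def\dif{{\mathrm d}}
\def\eps{\varepsilon}
\def\cF{{\mathcal F}}
\def\cH{{\mathcal H}}
\def\cN{{\mathcal N}}
\def\cR{{\mathcal R}}
\def\cT{{\mathcal T}}
\def\cY{{\mathcal Y}}
\DeclareMathOperator{\sgn}{sgn}
\allowdisplaybreaks

\title{The G-Martingale Approach for Minimax Regret}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
An investor who does not know the dynamics of drift and volatility is compared with one who does. The coefficients range over a compact set, volatility is non-degenerate, and relative risk aversion lies between two positive constants. The minimax regret over nonanticipative strategies is shown to be attained, and to equal the minimum of a single sublinear expectation with one Lagrange multiplier common to all models. Two solutions follow when the drift is a known function of the interest rate and the volatility. For power utility, the myopic portfolio is exactly minimax and its worst certainty-equivalent ratio is explicit. For a $C^3$ utility of discounted wealth whose risk tolerance has bounded slope, and a squared Sharpe ratio with extreme values $\lambda\pm\eps$, where $\lambda>0$, the minimax regret is $\Gamma\eps^2+o(\eps^2)$. The constant $\Gamma$ is an integral of optimal stopping values and vanishes only for log-utility.

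\vskip0.3cm\noindent{\bf Keywords:} G-Expectation, Volatility Uncertainty, Minimax Regret, Martingale Approach, Optimal Stopping.

\noindent{\bf JEL Classification} D81 G11
\end{abstract}
\maketitle

\section{Introduction}

Two rules for deciding without a prior go back to the beginning of statistical decision theory. Wald \cite{Wald} judges an action by its worst outcome. Savage \cite{Sav} judges it by its worst regret, the shortfall against what could have been achieved had the model been known. Wald's rule is indifferent to what happens in favourable models, while Savage's rule asks for good performance in all of them.

Continuous-time finance has mostly followed Wald, through the max-min utility of Gilboa and Schmeidler \cite{GS}. Chen and Epstein \cite{CE} treated uncertain drift. Peng's G-expectation \cite{Pe19} and the work of Epstein and Ji \cite{EJ} supplied a framework for uncertain volatility. In that framework, max-min portfolios are known for logarithmic and power utilities \cite{MPZ,BP,NN,LR}, and there is a duality theory \cite{DK,BKN,CN}.

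Less is known about Savage's rule. Cover \cite{Cov} competes with the best constant portfolio in hindsight. Single-period problems are studied in \cite{LSV,HKT}, and examples with unknown constant parameters appear in \cite{MAWG,DRR}. Lim, Shanthikumar and Watewai \cite{LSW} measure wealth against a benchmark portfolio in continuous time, and reduce the problem to a static one for suitable benchmarks. When the coefficients may be arbitrary adapted processes, the informed investor's value is a nonlinear functional of the model, which includes her intertemporal hedging gains. Regret is then not the expectation of a given payoff, and the methods for max-min utility do not apply directly.

The starting point here is the G-martingale approach of Chen, Song, Wang and Yuan \cite{CSWY}. In their market the drift is a function of the volatility, so the state price density $Z$ can be read from the price path. For log-utility they find one strategy which satisfies the first order condition
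\begin{equation}\label{foc}
U'(X_T)=yZ_T
\end{equation}
in all models at once. They deduce max-min optimality, but more is true: the strategy has zero regret. This suggests that regret is the quantity which their approach should compute for other utilities. The present paper proves that it does. Throughout, the coefficients range over a compact set, volatility is non-degenerate, and relative risk aversion lies between two positive constants.

\smallskip
(1) Let $V$ be the conjugate of $U$, $x$ the initial capital, and $\hat{\mathbb E}$ the upper expectation over all models. Theorem \ref{dual} shows that the minimax regret over nonanticipative strategies $H$ equals
\[
\min_{H,\;y>0}\ \hat{\mathbb E}\big[V(yZ_T)+xy-U(X^H_T)\big].
\]
Thus a minimax strategy exists, and it is found by violating \eqref{foc} as little as possible. The drift need not be observable. If the interest rate is constant and the Sharpe ratio is uncertain, the minimum can be zero only for log-utility.

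(2) For power utility and observable drift, Theorem \ref{power} solves the problem exactly. The myopic portfolio is minimax for every continuous loss which depends on the two certainty equivalents and is nonincreasing in the investor's own. In particular it satisfies both Wald's rule and Savage's.

(3) Theorem \ref{small} treats $C^3$ utilities of discounted wealth whose risk tolerance has bounded slope, again with observable drift. If the squared Sharpe ratio has extreme values $\lambda\pm\eps$, where $\lambda>0$, the minimax regret is
\[
\eps^2\int_0^\infty\sup_\tau E\big[(\Xi_\tau-k\varrho_\tau)^+\big]\dif k+o(\eps^2).
\]
Here $\Xi$ and $\varrho$ are explicit processes in the Black--Scholes market with squared Sharpe ratio $\lambda$. The proof constructs asymptotically minimax strategies. Proposition \ref{drift} gives the counterpart for a small symmetric uncertainty about the drift alone.

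\smallskip
Several tools are borrowed. Lemma \ref{mix} is a purification argument in the spirit of \cite{DWW}. The change of measure in Section 4 is of the kind used by Guasoni and Robertson \cite{GR} to bound certainty-equivalent losses in a known model, and the constant obtained there is Specht's bound for ratios of power means \cite{Sp}. Lemma \ref{maxplus} is a discrete form of the max-plus decomposition of El Karoui and Meziou \cite{EM}, see also \cite{BE}. The quadratic problem behind Section 5 is related to mean-variance hedging under G-expectation \cite{BMM}.

Section 2 collects the preliminaries. Section 3 formulates the regret problem and proves the duality. Section 4 treats power utility, Section 5 treats other utilities, and Section 6 concludes.

\section{Preliminaries}

Let $(\Omega,\cF,Q)$ carry a $d$-dimensional Brownian motion $W$ on $[0,T]$, with augmented filtration $(\cF_t)$. Let $\Theta$ be a nonempty compact set of triples $(r,a,\theta)$, where $r\in\mathbb R$ is an interest rate, $a$ is a positive definite $d\times d$ covariance matrix, and $\theta\in\mathbb R^d$ is a market price of risk.

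\begin{definition}
A \emph{scenario} is a progressively measurable $\Theta$-valued process $\nu=(r_t,a_t,\theta_t)$. The set of scenarios is denoted by $\cN$. The drift is called \emph{observable} if $\theta$ is a function of $(r,a)$ on $\Theta$.
\end{definition}

In scenario $\nu$ the bond and the stocks follow
\[
\dif R_t=r_tR_t\dif t,\quad R_0=1,\qquad
\dif S_t=\operatorname{diag}(S_t)\big(r_t\mathbf 1\dif t+a_t^{1/2}\dif W_t\big).
\]
The physical measure $P^\nu$ and the state price density $Z$ are given by
\[
\Lambda_t=\exp\Big\{\int_0^t\theta_s\cdot\dif W_s-\frac12\int_0^t|\theta_s|^2\dif s\Big\},\qquad
\dif P^\nu=\Lambda_T\dif Q,\qquad Z_t=\frac1{R_t\Lambda_t}.
\]
Under $P^\nu$ the stocks have excess return $a^{1/2}\theta$ and covariance $a$. The superscript $\nu$ on processes is usually omitted. For a random variable $\xi$ defined in each scenario, put
\[
\hat{\mathbb E}[\xi]=\sup_{\nu\in\cN}E^\nu[\xi^\nu].
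\]
For $\theta=0$ and bounded Lipschitz functionals of $\int a^{1/2}\dif W$, this is the representation of G-expectation in \cite{DHP}. Only ordinary It\^o calculus in each scenario is needed below.

The market of \cite[Section 3]{CSWY}, in which $\dif S=S(\mu\dif t+\sigma\dif B+c\,\dif\langle B\rangle)$ for a G-Brownian motion $B$, corresponds to
\begin{equation}\label{source}
\Theta=\Big\{\Big(r,\ \sigma^2v,\ \frac{\mu-r+cv}{\sigma\sqrt v}\Big):\ \underline\sigma^2\le v\le\overline\sigma^2\Big\}.
\end{equation}
Its drift is observable.

Prices reveal the past of $r$, $a$ and $W$, but not the rule which generates the coefficients. This leads to the following definition.

\begin{definition}\label{strategy}
Fix $x>0$. A \emph{strategy} is a family $H=(H^\nu)_{\nu\in\cN}$ of progressively measurable $\mathbb R^d$-valued processes, with $\int_0^T|H_t^\nu|^2\dif t<\infty$ a.s., such that

(i) the discounted wealth $\bar X^{H,\nu}_t=x+\int_0^tH^\nu_s\cdot a_s^{1/2}\dif W_s$ is nonnegative;

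(ii) if $\tau$ is a stopping time and $(r,a)=(r',a')$ a.e.\ on $[0,\tau]$, then $H^\nu=H^{\nu'}$ a.e.\ on $[0,\tau]$.

\noindent The set of strategies is denoted by $\cH$, and the wealth is $X=R\bar X$.
\end{definition}

Condition (ii) is the nonanticipativity of Elliott and Kalton \cite{EK}, imposed at stopping times; compare the consistency condition of \cite{STZ}. It holds for every progressive functional of the price path. By martingale representation, a strategy is the same thing as a family of nonnegative $Q$-local martingales $\bar X^\nu$ which start at $x$ and agree on $[0,\tau]$ in the situation of (ii).

The utility function is always assumed to satisfy
\begin{equation}\label{U}
U\in C^2(0,\infty),\qquad U'>0,\qquad 0<\gamma_1\le-\frac{zU''(z)}{U'(z)}\le\gamma_2<\infty .
\end{equation}
One may take $\gamma_1<1$. Put $U(0)=U(0+)$, $I=(U')^{-1}$ and $V(y)=\sup_{z>0}\{U(z)-yz\}$. Call a continuous function of $z>0$, or of $(t,z)$, \emph{moderate} if its absolute value is at most $C(z^k+z^{-k})$ for some $C$ and $k$. Integrating \eqref{U} shows that $U$, $V$, $I$ and $1/I$ are moderate, and that for each $b>0$
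\begin{equation}\label{growth}
|U(z)|+zU'(z)\le C_b\,z^{1-\gamma_1},\qquad z\ge b.
\end{equation}
The variables $R_T^{\pm1}$ are bounded, and $\sup_t\Lambda_t^{\pm1}$ have bounded moments of all orders, uniformly in $\nu$. Since $E_Q\bar X_T\le x$, H\"older's inequality shows that
\[
J(H,\nu)=E^\nu[U(X_T^{H,\nu})]\in[-\infty,\infty),\qquad v_\nu(y)=E^\nu[V(yZ_T)]\in\mathbb R
\]
are well defined.

Each scenario is a complete market. The classical martingale method \cite{KLS,CH} therefore gives the value of an investor who knows the scenario.

\begin{theorem}\label{classical}
For every $\nu\in\cN$,
\[
u_\nu:=\sup_{H\in\cH}J(H,\nu)=\min_{y>0}\{v_\nu(y)+xy\}.
\]
The minimizer is the unique solution $y_\nu$ of $E^\nu[Z_TI(yZ_T)]=x$.
\end{theorem}

By \eqref{U}, $I(yz)\le y^{-1/\gamma_2}I(z)$ for $y\ge1$, with the reverse inequality for $y\le 1$. Hence all the $y_\nu$ lie in one compact interval $\cY\subset(0,\infty)$. On $\cY$ the convex functions $v_\nu$ are uniformly bounded and uniformly Lipschitz.

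\section{Problem Formulation of Investor's Regret Minimization}

The regret of a strategy and the minimax regret are
\[
\cR(H)=\sup_{\nu\in\cN}\{u_\nu-J(H,\nu)\},\qquad \cR=\inf_{H\in\cH}\cR(H).
\]
Put $\Phi(H,y,\nu)=v_\nu(y)+xy-J(H,\nu)$, and introduce the Fenchel gap
\[
F(z,\xi)=V(z)+\xi-U(\xi/z)\ge0,
\]
which vanishes exactly when $\xi=zI(z)$. With $Y=yZ$ and $\xi=YX$,
\begin{equation}\label{gap}
\Phi(H,y,\nu)=E^\nu[F(Y_T,\xi_T)]+\big(xy-E^\nu\xi_T\big).
\end{equation}
Both terms are nonnegative, because $\xi$ is a nonnegative $P^\nu$-local martingale starting at $xy$.

By Theorem \ref{classical}, $\cR=\inf_H\sup_\nu\min_y\Phi$. The multiplier in this formula depends on the unknown scenario. The next lemma is the means of removing that dependence. It lets the scenario be selected by a fine detail of the early price path, on which the informed investor can bet.

Fix a point $\nu_0\in\Theta$. For $0<\delta<T$, let $\cN_\delta$ be the set of scenarios equal to $\nu_0$ on $[0,\delta]$.

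\begin{lemma}\label{mix}
Let $\nu^1,\nu^2\in\cN_\delta$ and $0<s<1$. There are $\mu^n\in\cN_\delta$ such that, for all $y>0$ and $H\in\cH$,
\begin{align*}
v_{\mu^n}(y)&\to s\,v_{\nu^1}(y)+(1-s)\,v_{\nu^2}(y),\\
J(H,\mu^n)&\to s\,J(H,\nu^1)+(1-s)\,J(H,\nu^2).
\end{align*}
\end{lemma}

\begin{proof}
Let $\Omega_n\in\cF_\delta$ be the event that the fractional part of $nW^1_\delta$ is less than $s$. Conditioning on $W^1_\delta$ and applying the Riemann--Lebesgue lemma gives $E_Q[\chi\mathbf 1_{\Omega_n}]\to sE_Q\chi$ for integrable $\chi$. By truncation this also holds if $\chi^+$ is integrable and $E_Q\chi=-\infty$. The same is true for $\Omega_n^c$, with $1-s$ in place of $s$.

Let $\mu^n$ equal $\nu^1$ on $\Omega_n$ and $\nu^2$ elsewhere. It is progressively measurable, since $\nu^1=\nu^2$ on $[0,\delta]$. Apply Definition \ref{strategy}(ii) to the stopping time which equals $T$ on $\Omega_n$ and $\delta$ elsewhere. It follows that $(\Lambda_T,Z_T,X_T)$ has the same value on $\Omega_n$ in the scenarios $\mu^n$ and $\nu^1$. Likewise it has the same value on $\Omega_n^c$ in $\mu^n$ and $\nu^2$. Now take $\chi=\Lambda_TV(yZ_T)$ and $\chi=\Lambda_TU(X_T)$.
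\end{proof}

\begin{theorem}\label{dual}
Under \eqref{U},
\begin{equation}\label{main}
\cR=\min_{H\in\cH,\;y>0}\ \hat{\mathbb E}\big[V(yZ_T)+xy-U(X_T^H)\big].
\end{equation}
The minimum is attained, and $\cR(H)=\cR$ for every minimizing pair $(H,y)$.
\end{theorem}

\begin{proof}
Let $\mathcal D=\inf_{H,y}\sup_\nu\Phi(H,y,\nu)$. Taking $H=0$ shows that $\mathcal D<\infty$. By Theorem \ref{classical}, $\cR(H)\le\sup_\nu\Phi(H,y,\nu)$ for every $y$. It remains to prove that $\mathcal D\le\cR$ and that $\mathcal D$ is attained.

\emph{A common multiplier on $\cN_\delta$.} Fix $H$ with $c=\cR(H)<\infty$. Then every $J(H,\nu)$ is finite, and the sets
\[
\cY_\nu=\{y\in\cY:\Phi(H,y,\nu)\le c\}
\]
are nonempty compact intervals. Let $\nu^1,\nu^2\in\cN_\delta$. The convergence in Lemma \ref{mix} is uniform on $\cY$, and each $\cY_{\mu^n}$ is nonempty. Therefore
\[
\min_{y\in\cY}\big\{s\,\Phi(H,y,\nu^1)+(1-s)\,\Phi(H,y,\nu^2)\big\}\le c,\qquad 0\le s\le1.
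\]
The minimax theorem on $[0,1]\times\cY$ gives $\cY_{\nu^1}\cap\cY_{\nu^2}\ne\emptyset$. Compact intervals which meet pairwise have a common point. So there is $y_\delta\in\cY$ with
\begin{equation}\label{common}
\Phi(H,y_\delta,\nu)\le c\qquad\text{for all }\nu\in\cN_\delta.
\end{equation}

\emph{Removing the initial segment.} For $\nu\in\cN$, let $\nu^\delta$ equal $\nu_0$ on $[0,\delta]$ and $\nu$ afterwards. For $0<\eta<1$, the formula
\[
\bar X^{H',\nu}=(1-\eta)\bar X^{H,\nu^\delta}+\eta x
\]
defines a strategy $H'$. By concavity and \eqref{common},
\[
\Phi(H',y_\delta,\nu^\delta)\le(1-\eta)c+\eta\,\Phi(0,y_\delta,\nu^\delta)\le c+C\eta,
\]
with $C$ independent of $\nu$, $\delta$ and $\eta$.

The strategy $H'$ has the same discounted terminal wealth $\chi$ in $\nu$ and in $\nu^\delta$. It satisfies $\chi\ge\eta x$ and $E_Q\chi\le x$. By \eqref{growth} and H\"older's inequality,
\[
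|J(H',\nu)-J(H',\nu^\delta)|\le C_\eta\Big(\big\|\Lambda_T^\nu-\Lambda_T^{\nu^\delta}\big\|_{L^{1/\gamma_1}(Q)}+\big\|\ln(R_T^\nu/R_T^{\nu^\delta})\big\|_\infty\Big).
\]
Since $\Theta$ is bounded, the right side tends to zero with $\delta$, uniformly in $\nu$. So does $\sup_{\cY}|v_\nu-v_{\nu^\delta}|$, because $V$ and $V'=-I$ are moderate. Letting $\delta\to0$ and then $\eta\to0$ gives $\mathcal D\le c$. Hence $\mathcal D=\cR$.

\emph{Attainment.} The argument is a variant of the Fatou limit of supermartingales \cite{FK}, taken in all scenarios simultaneously. Let $(H_n,y_n)$ be a minimizing sequence. Projecting $y_n$ onto $\cY$ does not increase $\Phi$, so one may assume $y_n\to y\in\cY$.

Fix a free ultrafilter $\mathcal U$ on $\mathbb N$. For each $\nu$, $t$ and $k\in\mathbb N$, let $N_t^{k,\nu}$ be the weak limit in $L^2(Q)$ of $\bar X_t^{H_n,\nu}\wedge k$ along $\mathcal U$. These are supermartingales in $t$, and they increase in $k$. Thus $N^\nu=\sup_kN^{k,\nu}$ is a nonnegative supermartingale starting at $x$. Let $\tilde N^\nu$ be its right limit along the rationals, with $\tilde N^\nu_T=N^\nu_T$. This is a c\`adl\`ag supermartingale with $\tilde N_0^\nu\le x$. Define $\bar X^\nu$ as $x$ plus the local martingale in its Doob--Meyer decomposition. Then $\bar X^\nu\ge\tilde N^\nu\ge0$.

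In the situation of Definition \ref{strategy}(ii), $N_t^\nu=N_t^{\nu'}$ on $\{t\le\tau\}$. Hence $\tilde N^\nu=\tilde N^{\nu'}$ on $[0,\tau)$, and their covariations with $W$ agree on $[0,\tau]$. These covariations determine the martingale parts. So $(\bar X^\nu)$ is the discounted wealth of some $H\in\cH$.

Fix $\nu$. The functional $\chi\mapsto E_Q[\Lambda_TU(R_T\chi)]$ is concave on $\{0\le\chi\le k\}$ and upper semicontinuous in $L^2$ by Fatou's lemma. It is therefore weakly upper semicontinuous, and
\[
J(H,\nu)\ge\lim_{\mathcal U}E_Q\big[\Lambda_TU\big(R_T(\bar X_T^{H_n,\nu}\wedge k)\big)\big].
\]
By \eqref{growth}, the truncation costs at most $CE_Q[\Lambda_T\bar X_T^{1-\gamma_1}\mathbf 1_{\{\bar X_T>k\}}]$. By the inequalities of H\"older and Markov, this tends to zero as $k\to\infty$, uniformly in $n$. Hence $J(H,\nu)\ge\lim_{\mathcal U}J(H_n,\nu)$, and $\Phi(H,y,\nu)\le\mathcal D$ for every $\nu$.
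\end{proof}

By \eqref{gap} and \eqref{main}, $\cR=0$ exactly when one pair $(H,y)$ satisfies \eqref{foc} and the budget equality $E^\nu[Z_TX_T]=x$ in every scenario. These are the conditions solved in \cite{CSWY}. The next result determines when they can hold.

\begin{corollary}\label{zero}
Assume \eqref{U}, and let $r$ be constant on $\Theta$. Then $\cR=0$ if and only if the drift is observable and, in addition, either $|\theta|$ is constant on $\Theta$ or $U$ is a positive affine transform of $\ln$.
\end{corollary}

\begin{proof}
Suppose that $\cR=0$, and take $(H,y)$ as above. Two constant scenarios with the same $a$ have the same $X_T$. By \eqref{foc} they have the same $Z_T$, hence the same $\theta$. So the drift is observable.

Suppose further that $|\theta|^2$ takes two values $\lambda_1<\lambda_2$. Put $\phi(z)=zI(z)$ and $\phi_s(z)=E\phi(ze^{\sqrt s\,G-s/2})$, where $G$ is standard normal. Then $E^\nu\phi(yZ_T)=xy$ for all $\nu$. Use a constant point with $|\theta|^2=\lambda_2$ on $[0,T/2]$. Continue with one deterministic path on an event $A\in\cF_{T/2}$ and with another on $A^c$. Their integrals of $|\theta|^2$ can be any $s,s'\in[\lambda_1T/2,\lambda_2T/2]$. Comparison with $A=\emptyset$ gives
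\[
E^\nu\big[\mathbf 1_A\,(\phi_s-\phi_{s'})(ye^{-rT/2}Z_{T/2})\big]=0 .
\]
Since $A$ is arbitrary and $Z_{T/2}$ has full support, $\phi_s$ does not depend on $s$ in this interval. As $\partial_s\phi_s=\frac12z^2\phi_s''$, it is affine. The map $\phi\mapsto\phi_s$ fixes affine functions, and it is injective on moderate functions by uniqueness of the Laplace transform. So $\phi$ is affine, and $I(\infty)=0$ forces $I(z)=\mathrm{const}/z$.

Conversely, let the drift be observable. For log-utility, $\bar X=x\Lambda$ is a strategy which is optimal in every scenario. If $|\theta|$ is constant, $y_\nu$ does not depend on $\nu$, and the optimal wealth is the same function of $(t,Z_t)$ in every scenario. This again defines a strategy.
\end{proof}

\section{An Explicit Solution with Power Utility}

In this section the drift is observable and
\[
U(z)=z^p/p,\qquad p=1-\gamma,\qquad q=p/\gamma,\qquad \gamma>0,\ \gamma\ne1 .
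\]
Then $V(y)=y^{-q}/q$. The certainty equivalents of the informed investor and of a strategy $H$ are
\[
c(\nu)=U^{-1}(u_\nu)=x\big(E^\nu Z_T^{-q}\big)^{1/q},\qquad c(H,\nu)=U^{-1}(J(H,\nu))\in[0,\infty).
\]
Let $H^*$ be the myopic strategy, which holds the proportions of wealth $\pi_t^*=\gamma^{-1}a_t^{-1/2}\theta_t$ in the stocks. Put
\[
g(r,a,\theta)=r+\frac{|\theta|^2}{2\gamma},\qquad C^\nu=x\exp\int_0^Tg(\nu_t)\dif t .
\]
Thus $C^\nu$ lies between $\underline C=x\exp(T\min_\Theta g)$ and $\overline C=x\exp(T\max_\Theta g)$. Write
\[
M_k(s)=\big(s\,\overline C^{\,k}+(1-s)\,\underline C^{\,k}\big)^{1/k},\qquad 0\le s\le1 .
\]

\begin{lemma}\label{myopic}
Let $\tilde E$ be the expectation under the probability with $Q$-density $\bar X_T^{H^*,\nu}/x$. Then
\[
c(H^*,\nu)^p=\tilde E[(C^\nu)^p],\qquad c(\nu)^q=\tilde E[(C^\nu)^q].
\]
\end{lemma}

\begin{proof}
The density is $L=\exp\{\gamma^{-1}\int_0^T\theta\cdot\dif W-\frac12\gamma^{-2}\int_0^T|\theta|^2\dif t\}$, and it has mean one because $\theta$ is bounded. Since $1+q=1/\gamma$, comparison of exponents gives
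\[
\Lambda_T\,(xR_TL)^p=L\,(C^\nu)^p,\qquad \Lambda_T\,(x/Z_T)^q=L\,(C^\nu)^q .
\]
Take expectations under $Q$.
\end{proof}

\begin{theorem}\label{power}
Let the drift be observable and $U(z)=z^p/p$. Let $\ell:(0,\infty)\times[0,\infty)\to(-\infty,\infty]$ be continuous and nonincreasing in its second argument. Then
\[
\inf_{H\in\cH}\ \sup_{\nu\in\cN}\ \ell\big(c(\nu),c(H,\nu)\big)=\max_{0\le s\le1}\ell\big(M_q(s),M_p(s)\big),
\]
and $H^*$ attains the infimum. In particular, if $h=\overline C/\underline C>1$, then
\begin{equation}\label{specht}
\min_{H\in\cH}\ \sup_{\nu\in\cN}\frac{c(\nu)}{c(H,\nu)}
=\Big(\frac{h^q-h^p}{q(h^p-1)}\Big)^{1/q}\Big(\frac{p(h^q-1)}{h^q-h^p}\Big)^{1/p}.
\end{equation}
\end{theorem}

\begin{proof}
Fix $\nu$. By Lemma \ref{myopic}, $c(\nu)=M_q(s)$ for some $s\in[0,1]$. The function $f(z)=z^\gamma/p$ is concave and satisfies $f(C^q)=U(C)$. It lies above its chord between $\underline C^{\,q}$ and $\overline C^{\,q}$, so
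\[
J(H^*,\nu)=\tilde Ef\big((C^\nu)^q\big)\ge s\,U(\overline C)+(1-s)\,U(\underline C).
\]
That is, $c(H^*,\nu)\ge M_p(s)$. This proves the upper bound.

Now fix $H\in\cH$ and $0<s<1$. Let $\nu^1,\nu^2\in\cN_\delta$ stay after time $\delta$ at a maximizer and at a minimizer of $g$, respectively. Then $C_i=C^{\nu^i}$ is deterministic, $c(\nu^i)=C_i$, and $J(H,\nu^i)\le U(C_i)$. For the scenarios of Lemma \ref{mix},
\begin{align*}
\lim_nc(\mu^n)&=\big(sC_1^q+(1-s)C_2^q\big)^{1/q},\\
\lim_nc(H,\mu^n)&\le\big(sC_1^p+(1-s)C_2^p\big)^{1/p}.
\end{align*}
As $\delta\to0$, $C_1\to\overline C$ and $C_2\to\underline C$. Hence the worst loss of $H$ is at least $\ell(M_q(s),M_p(s))$. Continuity extends this to $s=0$ and $s=1$.

Finally, $M_q/M_p$ equals one at the endpoints and exceeds one between them, since $q-p=pq>0$. Its only critical point is
\[
s=\frac{p(h^q-1)-q(h^p-1)}{pq\,(h^p-1)(h^q-1)},
\]
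and substitution gives \eqref{specht}.
\end{proof}

The choice $\ell(c,c')=-c'$ is Wald's rule, and $\ell(c,c')=U(c)-U(c')$ is Savage's. The strategy $H^*$ uses neither the horizon nor the bounds on volatility. In the market \eqref{source} it is
\[
\pi_t^*=\frac{(\mu-r)\rho_t+c}{\gamma\sigma^2},\qquad \rho_t=1/v_t ,
\]
the strategy of \cite[Theorem 4.2]{CSWY} divided by $\gamma$.

For $\gamma=2$, the ratio \eqref{specht} equals $\cosh^2(\frac14\ln h)$. Take a constant interest rate, an excess return of $6\%$, a volatility between $15\%$ and $30\%$, and $T=10$. The informed investor is then never ahead of $H^*$ by more than $0.57\%$. The constant proportion $1/3$, which is Merton's proportion for the highest volatility, leaves her ahead by $25\%$ when the volatility stays at $15\%$.

\begin{remark}
The stochastic interest model of \cite[Section 5]{CSWY} is also covered. There the bond has volatility coefficient $\sigma_r\ne\sigma$. The two assets span a locally riskless one, whose rate is $r-\sigma_r(\mu-r+cv)/(\sigma-\sigma_r)$, and $\theta=(\mu-r+cv)/((\sigma-\sigma_r)\sqrt v)$. The minimax proportion in the stock is
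\[
\pi_t^*=\frac1{\sigma-\sigma_r}\Big(\frac{(\mu-r)\rho_t+c}{\gamma(\sigma-\sigma_r)}-\sigma_r\Big).
\]
\end{remark}

\section{Generalization to Other Utility Functions}

In this section utility is applied to discounted wealth, so one may take $r=0$. Besides \eqref{U}, assume that
\begin{equation}\label{U3}
U\in C^3(0,\infty)\quad\text{and}\quad \cT=-U'/U''\text{ has a bounded derivative.}
\end{equation}
Fix $\lambda>0$. For small $\eps>0$, let $\Theta_\eps$ be any uncertainty set with $r=0$, observable drift, and
\begin{equation}\label{range}
\min_{\Theta_\eps}|\theta|^2=\lambda-\eps,\qquad \max_{\Theta_\eps}|\theta|^2=\lambda+\eps .
\end{equation}
Denote its minimax regret by $\cR_\eps$.

Define
\[
\phi(z)=zI(z),\qquad \varrho(z)=-z^2I'(z),\qquad m(z)=\tfrac12z^2\phi''(z).
\]
From $zI'=-\cT(I)$ one gets $\phi/\gamma_2\le\varrho\le\phi/\gamma_1$ and $m=\frac12(\cT'(I)-1)\varrho$. Fix $\kappa>0$ with $|m|\le\kappa\varrho$.

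Let $\beta$ be a one-dimensional Brownian motion and $Y_t^0=y_0\exp(-\sqrt\lambda\,\beta_t-\lambda t/2)$, where $y_0$ solves $E\phi(Y_T^0)=xy_0$. For $f=\phi,\varrho,m$, write $f(t,z)=Ef(zY^0_T/Y^0_t)$. Put
\begin{equation}\label{Xi}
\varrho_t=\varrho(t,Y_t^0),\qquad m_t=m(t,Y_t^0),\qquad \Xi_t=E_t\int_t^T|m_s|\dif s ,
\end{equation}
where $E_t$ is conditional expectation at time $t$. The first two processes are martingales, and $\varrho_t/Y^0_t$ is the risk-tolerance wealth process of \cite{KS}. Finally, let
\begin{equation}\label{Gamma}
\Gamma=\int_0^\infty\sup_\tau E\big[(\Xi_\tau-k\varrho_\tau)^+\big]\dif k ,
\end{equation}
where $\tau\le T$ ranges over the stopping times of $\beta$. This is finite because $\Xi_t\le\kappa T\varrho_t$. The aim is to show that $\cR_\eps/\eps^2\to\Gamma$.

In a scenario $\nu$, all these objects are evaluated at the $P^\nu$-Brownian motion
\[
\beta_t=\int_0^t|\theta_s|^{-1}\theta_s\cdot(\dif W_s-\theta_s\dif s),
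\]
so their joint law under $P^\nu$ depends on neither $\nu$ nor $\eps$. Put $w_t=(\lambda-|\theta_t|^2)/\eps\in[-1,1]$ and $Y=yZ$, so that $\dif Y=-|\theta|Y\dif\beta$. For a local martingale $\xi$, let $D_t=\xi_t-\phi(t,Y_t)$. Since $\frac12z^2\phi_{zz}(t,z)=m(t,z)$ and $\partial_t\phi=-\lambda m$, It\^o's formula gives
\begin{equation}\label{D}
\dif D_t=\dif\xi_t-\phi_z(t,Y_t)\dif Y_t+\eps\,w_t\,m(t,Y_t)\dif t .
\end{equation}
This is a tracking error formula of the type in \cite{EJS}.

Two estimates will be used. First,
\[
\ln(Y_t/Y_t^0)=\ln(y/y_0)-\int_0^t(|\theta_s|-\sqrt\lambda)\dif\beta_s+\frac\eps2\int_0^tw_s\dif s ,
\]
and $\sup_tY_t^{\pm1}$ have uniformly bounded moments for $y$ near $y_0$. Hence, for moderate $f$ and $k\ge1$,
\begin{equation}\label{stable}
\sup_\nu E^\nu\Big[\sup_t|f(t,Y_t)-f(t,Y_t^0)|^k\Big]\to0\qquad\text{as }\eps\to0,\ y\to y_0 .
\end{equation}
This applies in particular to $\zeta=\sup_t|m(t,Y_t)-m_t|$.

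Second, there are constants $C$ and $b_0>0$ such that, for all $z>0$,
\begin{align}
F(z,\phi(z)+D)&\le e^{C\eta}\frac{D^2}{2\varrho(z)}&&\text{if }|D|\le\eta\,\phi(z),\ 0\le\eta\le\tfrac12,\label{up}\\
F(z,\phi(z)+D)&\ge b|D|-\tfrac12e^{Cb}b^2\varrho(z)&&\text{if }D\ge-\phi(z),\ 0\le b\le b_0.\label{low}
\end{align}
Indeed, at $\xi=\phi(z)$ one has $F=F_\xi=0$ and $F_{\xi\xi}=1/\varrho(z)$. Moreover $z(\ln|U''|)'=-z(1+\cT')/\cT$ is bounded. So $|\ln(\varrho F_{\xi\xi})|\le C\eta$ for $|D|\le\eta\phi$, which gives \eqref{up}. For \eqref{low}, take $\eta=2b/\gamma_1$, so that $\eta\phi\ge2b\varrho$. If $b$ is small, then $|F_\xi|\ge b$ at $|D|=\eta\phi$. By convexity, $b|D|-F$ is therefore maximized in $|D|\le\eta\phi$, where $F\ge e^{-C\eta}D^2/(2\varrho)$. This gives \eqref{low} after enlarging $C$.

\medskip
{\bf STEP 1: Representing $\Gamma$ by a running maximum}

\medskip
Fix $n\ge1$, and put $\delta=T/n$ and $t_i=i\delta$.

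\begin{lemma}\label{maxplus}
There are random variables $0\le A_0\le\dots\le A_n=A\le\kappa T$, with $A_i$ a function of $\beta$ up to time $t_i$, such that
\begin{gather}
E[\varrho_TA^2]=\delta\sum_{i=0}^{n-1}E\big[A_i|m_{t_i}|\big],\label{a}\\
\Xi_t\le E_t[\varrho_T(A+2\kappa\delta)],\qquad 0\le t\le T,\label{b}\\
\tfrac12E[\varrho_TA^2]\le\Gamma\le\tfrac12E[\varrho_T(A+2\kappa\delta)^2].\label{c}
\end{gather}
\end{lemma}

\begin{proof}
Work in the filtration of $\beta$, and put $\Xi^n_i=\delta E_{t_i}\sum_{j=i}^{n-1}|m_{t_j}|$. Since $|m_t|$ is a submartingale bounded by $\kappa\varrho_t$,
\begin{equation}\label{grid}
\Xi_i^n\le\Xi_{t_i}\le\Xi_i^n+\kappa\delta\varrho_{t_i}.
\end{equation}
Set $L_n=0$. Going backwards, choose $L_i\in[0,\kappa T]$, known at time $t_i$, such that
\begin{equation}\label{index}
E_{t_i}[\varrho_TL_i^*]=\Xi_i^n,\qquad L_i^*=\max_{j\ge i}L_j .
\end{equation}
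To see that this is possible, consider $l\mapsto E_{t_i}[\varrho_T(l\vee L_{i+1}^*)]$, computed with a regular conditional distribution. It is continuous and nondecreasing. At $l=0$ it equals $E_{t_i}\Xi_{i+1}^n\le\Xi_i^n$, and at $l=\kappa T$ it equals $\kappa T\varrho_{t_i}\ge\Xi_i^n$. Let $L_i$ be the smallest solution.

Put $A_i=\max_{j\le i}L_j$ and $A_{-1}=0$. On $\{A_i>A_{i-1}\}$ one has $A=L_i^*$. Therefore
\[
E[\varrho_TA^2]=\sum_iE[(A_i-A_{i-1})\varrho_TL_i^*]=\sum_iE[(A_i-A_{i-1})\Xi_i^n],
\]
which is \eqref{a}. For $t_i\le t\le t_{i+1}$ one has $\Xi_t\le\kappa\delta\varrho_t+E_t\Xi_{t_{i+1}}$. Together with \eqref{grid}, \eqref{index} and $L^*_{i+1}\le A$, this gives \eqref{b}.

By \eqref{b} and Jensen's inequality, every stopping time satisfies
\[
E(\Xi_\tau-k\varrho_\tau)^+\le E[\varrho_T(A+2\kappa\delta-k)^+].
\]
Let $\tau_k$ be the first $t_i$ with $L_i>k$, or $T$ if there is none. On $\{\tau_k=t_i<T\}$ one has $A=L_i^*$. So \eqref{index} and \eqref{grid} give
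\[
E[\varrho_T(A-k)^+]=\sum_{i<n}E\big[\mathbf 1_{\{\tau_k=t_i\}}(\Xi^n_i-k\varrho_{t_i})\big]\le E(\Xi_{\tau_k}-k\varrho_{\tau_k})^+ .
\]
Integrating both displays over $k$ proves \eqref{c}.
\end{proof}

{\bf STEP 2: Constructing the strategy}

\medskip
Put $K_t=E_t[\varrho_T(A+3\kappa\delta)]-\Xi_t$. This is a continuous adapted functional of $\beta$. By \eqref{b},
\[
\kappa\delta\varrho_t\le K_t\le4\kappa T\varrho_t,\qquad K_T=\varrho_T(A+3\kappa\delta),\qquad \dif K_t=|m_t|\dif t+\dif M_t,
\]
where $M$ is a martingale in the filtration of $\beta$. The strategy will keep the tracking error essentially between $-\eps K$ and $\eps K$.

In each scenario solve the linear equation
\[
\dot\psi_t=\frac{w_tm_t-\psi_t|m_t|}{K_t},\qquad\psi_0=0 .
\]
Since $|w|\le1$, one has $|\psi|\le1$. The product rule gives $\dif(\psi K)=wm\,\dif t+\psi\,\dif M$. Take $y=y_0$ and
\[
\xi_t=xy_0+\int_0^t\phi_z(s,Y_s)\dif Y_s+\eps\int_0^t\psi_s\dif M_s .
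\]
Then $D_0=0$, and \eqref{D} yields
\begin{equation}\label{band}
D_t=\eps\psi_tK_t+\eps\int_0^tw_s\big(m(s,Y_s)-m_s\big)\dif s,\qquad |D_t|\le\eps(K_t+T\zeta).
\end{equation}

Let $\eps\le\frac14$ and $\tau=\inf\{t:|D_t|\ge\sqrt\eps\,\phi(t,Y_t)\}$, with $\inf\emptyset=\infty$. Up to $\tau$, the ratio $\xi_t/\phi(t,Y_t)$ lies in $[\frac12,\frac32]$. So $\xi_{t\wedge\tau}$ is a positive $P^\nu$-martingale, and
\[
X_t=\xi_{t\wedge\tau}/Y_t
\]
is a positive $Q$-martingale starting at $x$. It is built nonanticipatively from $W$ and $\theta$, and the drift is observable. Hence it is the wealth of a strategy $H^{n,\eps}$. As $X$ is a stochastic integral against $\theta\cdot\dif W$, this strategy holds only the bond and the log-optimal portfolio.

By \eqref{band} and Markov's inequality, $\sup_\nu P^\nu(\tau\le T)=O(\eps^k)$ for every $k$. The variable $F(Y_T,\xi_{T\wedge\tau})$ is bounded in $L^2(P^\nu)$, uniformly in $\nu$ and $\eps$, because $U$, $V$ and $\phi(t,z)^{\pm1}$ are moderate. So the event $\{\tau\le T\}$ contributes $o(\eps^2)$ to \eqref{gap}. On its complement, \eqref{up} and \eqref{band} give
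\[
F(Y_T,\xi_T)\le e^{C\sqrt\eps}\,\eps^2\,\frac{(K_T+T\zeta)^2}{2\varrho(Y_T)} .
\]
The second term of \eqref{gap} vanishes. Using \eqref{stable}, one obtains
\begin{equation}\label{upper}
\limsup_{\eps\to0}\ \eps^{-2}\sup_\nu\Phi(H^{n,\eps},y_0,\nu)\le\tfrac12E[\varrho_T(A+3\kappa\delta)^2].
\end{equation}
By \eqref{c}, the right side is $\Gamma+O(1/n)$. Thus $\limsup\cR_\eps/\eps^2\le\Gamma$.

\medskip
{\bf STEP 3: Verifying that no strategy does better}

\medskip
By Theorem \ref{dual}, for each $\eps$ there is a pair $(H,y)$ with $\Phi(H,y,\nu)\le\cR_\eps$ for all $\nu$. For a constant scenario this implies
\[
v_\nu(y)+xy-u_\nu\le\cR_\eps\to0 .
\]
As functions of $y$, the left sides are convex and converge pointwise to a strictly convex nonnegative function which vanishes at $y_0$. Hence $y\to y_0$.

Let $\xi=YX^H$. Define a scenario recursively as follows. On $(t_i,t_{i+1}]$ use one of two fixed points of $\Theta_\eps$ attaining the extremes in \eqref{range}, namely the one with
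\[
w=\sgn(D_{t_i})\sgn(m_{t_i}),\qquad\sgn0=1 .
\]
This is well defined, because by Definition \ref{strategy}(ii) the values $D_{t_i}$ and $m_{t_i}$ depend only on the scenario up to $t_i$. The common multiplier is essential here, since $D$ could not be defined in advance if $y$ depended on the scenario.

From now on expectations are taken under $P^\nu$ for this scenario, in the filtration $(\cF_t)$. Put $e_i=\xi_{t_i}-E_{t_i}\xi_{t_{i+1}}\ge0$. Both $\int\phi_z\dif Y$ and $(m_t)$ are martingales. So \eqref{D} gives
\begin{align*}
E_{t_i}|D_{t_{i+1}}|&\ge\sgn(D_{t_i})\,E_{t_i}D_{t_{i+1}}\\
&\ge|D_{t_i}|+\eps\delta|m_{t_i}|-e_i-\eps\delta E_{t_i}\zeta .
\end{align*}
The $A_i$ are nonnegative and nondecreasing, so summation by parts yields
\[
A|D_T|\ge\sum_{i=0}^{n-1}A_i\big(|D_{t_{i+1}}|-|D_{t_i}|\big).
\]
Take expectations, and use \eqref{a}, \eqref{stable} and $\sum_iEe_i=xy-E\xi_T$. Then
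\[
E[A|D_T|]\ge\eps E[\varrho_TA^2]-\kappa T(xy-E\xi_T)-o(\eps).
\]
Now apply \eqref{low} with $b=\eps A$ in \eqref{gap}. For $\eps\kappa T\le\min(1,b_0)$,
\begin{align*}
\cR_\eps&\ge\eps E[A|D_T|]-\tfrac12e^{C\kappa T\eps}\eps^2E[A^2\varrho(Y_T)]+(xy-E\xi_T)\\
&\ge\tfrac12\eps^2E[\varrho_TA^2]-o(\eps^2).
\end{align*}
Letting $\eps\to0$ and then $n\to\infty$, one gets $\liminf\cR_\eps/\eps^2\ge\Gamma$ from \eqref{c}.

\medskip
The three steps establish the following result.

\begin{theorem}\label{small}
Let $U$ satisfy \eqref{U} and \eqref{U3}. Let $\lambda>0$, and let $\Theta_\eps$ have $r=0$, observable drift and the extreme values \eqref{range}. Then
\[
\lim_{\eps\to0}\frac{\cR_\eps}{\eps^2}=\Gamma=\int_0^\infty\sup_\tau E\big[(\Xi_\tau-k\varrho_\tau)^+\big]\dif k ,
\]
with $\Xi$ and $\varrho$ given by \eqref{Xi}. The strategies $H^{n,\eps}$, which hold only the bond and the log-optimal portfolio, satisfy
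\[
\limsup_{\eps\to0}\cR(H^{n,\eps})/\eps^2\le\Gamma+O(1/n).
\]
\end{theorem}

Taking $\tau=0$ gives $\Gamma\ge\Xi_0^2/(2\varrho_0)$. So $\Gamma=0$ exactly when $m\equiv0$, that is, for log-utility. For power utility, $\Xi_t/\varrho_t=\frac12|1-1/\gamma|(T-t)$ is decreasing. Then $\tau=0$ is optimal and
\[
\Gamma=\frac{(1-\gamma)^2}{8\gamma^3}\,xy_0T^2 .
\]
In general the stopping problems are not trivial. For $I(z)=z^{-1/2}+z^{-1}$, one finds
\[
\frac{\Xi_t}{\varrho_t}=\frac{(T-t)N_t}{8+4N_t},\qquad N_t=E_t\sqrt{Y_T^0}.
\]
Since $N_t$ is unbounded, this ratio exceeds its initial value with positive probability for small $t>0$. Hence $\Gamma>\Xi_0^2/(2\varrho_0)$.

Theorem \ref{dual} also settles the opposite case, in which the volatility is known and the drift is hidden. There the classical strategy needs no correction at leading order.

\begin{proposition}\label{drift}
Assume \eqref{U}. Let $\Theta_\eps=\{(0,a_0,\theta_0+\eps e):e\in\mathcal K\}$, where $\mathcal K=-\mathcal K\subset\mathbb R^d$ is nonempty and compact, and $|\theta_0|^2=\lambda$. Let $E^0$ and $Z^0$ belong to the constant coefficients $(0,a_0,\theta_0)$, and put $W_t^0=W_t-\theta_0t$. Then
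\[
\lim_{\eps\to0}\frac{\cR_\eps}{\eps^2}=\frac12\sup_eE^0\Big[\varrho(y_0Z_T^0)\Big(\int_0^Te_t\cdot\dif W_t^0\Big)^2\Big],
\]
where $e$ ranges over the progressively measurable $\mathcal K$-valued processes. The strategy with terminal wealth $I(y_0Z_T^0)$ attains this limit.
\end{proposition}

\begin{proof}
Here $X_T$ does not depend on the scenario. Let $L^e$ be the stochastic exponential of $\eps\int e\cdot\dif W^0$ at time $T$. Put $f(z,l)=lV(z/l)$, so that $f_{ll}=\varrho(z/l)/l$. For the scenario $\theta_0+\eps e$,
\[
\Phi(H,y,\nu)=E^0\big[f(yZ_T^0,L^e)-L^eU(X_T)\big]+xy .
\]
If $y=y_0$ and $X_T=I(z)$ with $z=y_0Z_T^0$, this equals
\[
E^0\big[f(z,L^e)-f(z,1)-f_l(z,1)(L^e-1)\big].
\]
Moreover $(L^e-1)/\eps-\int_0^Te\cdot\dif W^0\to0$ in every $L^k$, uniformly in $e$. Taylor's formula gives the upper bound.

For the lower bound, take the pair $(H,y)$ of Theorem \ref{dual}. As in Step 3, $y\to y_0$. Fix $e$, and put $z=yZ_T^0$ and $\bar L=(L^e+L^{-e})/2$. Then $\bar LU(X_T)\le f(z,\bar L)+zX_T$ and $E^0[zX_T]\le xy$. Averaging the scenarios $e$ and $-e$ gives
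\[
\cR_\eps\ge E^0\big[\tfrac12f(z,L^e)+\tfrac12f(z,L^{-e})-f(z,\bar L)\big].
\]
The integrand is nonnegative. After division by $\eps^2$ it converges a.s.\ to $\frac12\varrho(y_0Z^0_T)(\int_0^Te\cdot\dif W^0)^2$, and Fatou's lemma completes the proof.
\end{proof}

\section{Conclusion}

With a constant interest rate and an uncertain Sharpe ratio, log-utility is the only utility satisfying \eqref{U} for which the first order condition and the budget equality can hold in all scenarios with one multiplier. For the others the martingale approach survives in variational form, and the smallest worst-case duality gap is exactly the minimax regret. With observable drift, this regret was computed in closed form for power utility, and to leading order in the uncertainty for smooth utilities of discounted wealth.

Three questions are not settled here. The minimizer in Theorem \ref{dual} is a nonanticipative family obtained by compactness, and it is not shown to be a single measurable functional of the price path. No closed form is given for general utilities at a fixed level of uncertainty. Finally, the leading constant remains to be found when the volatility is uncertain and the drift is hidden at the same time.

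\end{document}
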